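# A short proof of weak convergence of the implicit midpoint rule for nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a nonexpansive self-mapping of a Hilbert space with a fixed point. Alghamdi, Alghamdi, Shahzad and Xu proved that the implicit midpoint rule (IMR) for $T$ converges weakly to a fixed point when its parameters $t_n\in(0,1)$ satisfy $\liminf t_n>0$ and a growth condition. We give a short self-contained proof, which covers both of their algorithms at once and does not use the growth condition. It consists of one inequality for $I-T$, applied twice at the midpoints, followed by Opial's uniqueness argument. One further estimate relaxes $\liminf t_n>0$ to $\sum t_n=\infty$, a condition that cannot be weakened.

**MSC:** 47J25; 47H09; 65J15

**Keywords:** implicit midpoint rule; nonexpansive mapping; weak convergence; Hilbert space; Fredholm integral equation

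## 1 Introduction

The implicit midpoint rule (IMR) advances the solution of a differential equation by evaluating the vector field halfway between the old and the new state. Let $H$ be a Hilbert space and let $T:H\to H$ be nonexpansive, that is,

$$\|Tx-Ty\|\le\|x-y\|,\quad x,y\in H. \tag{1.1}$$

The equilibria of the equation $y'=Ty-y$ form the set $\mathrm{Fix}(T)$ of fixed points of $T$. Discretizing this equation therefore suggests a way of computing fixed points. Alghamdi, Alghamdi, Shahzad and Xu [1] proposed two such schemes. Both start from any $x_0\in H$ and use parameters $t_n\in(0,1)$.

**Algorithm I**

$$x_{n+1}=x_n-t_n\left[\frac{x_n+x_{n+1}}{2}-T\left(\frac{x_n+x_{n+1}}{2}\right)\right],\quad n\ge0. \tag{1.2}$$

**Algorithm II**

$$x_{n+1}=(1-t_n)x_n+t_nT\left(\frac{x_n+x_{n+1}}{2}\right),\quad n\ge0. \tag{1.3}$$

Their main result [1, Theorems 2.6 and 2.7] says that either algorithm converges weakly to a fixed point of $T$, provided that $\mathrm{Fix}(T)\neq\emptyset$ and

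(C1) $t_{n+1}^2\le at_n$ for all $n\ge0$ and some $a>0$,

(C2) $\liminf_{n\to\infty}t_n>0$.

Their proof uses three lemmas to show that $x_n-Tx_n\to0$, and then quotes the demiclosedness principle and a form of Opial's lemma.

Our aim is a simpler proof of this result. We measure the residual $I-T$ at the midpoint, where the algorithm evaluates it. The basic estimate is then a factorization of a difference of two squares, and the residual at $x_n$ is never needed. The only outside facts used are the contraction principle, to define the iterates, and the weak sequential compactness of bounded sets. The whole proof consists of (2.1), (2.2), Lemma 2.1 and Theorem 2.2. Section 2.3, which that proof does not use, replaces (C2) by $\sum t_n=\infty$.

The ingredients are classical. The factorization is the one behind the B-stability of the midpoint rule [2]. Inequality (2.2) is the cocoercivity of $I-T$, whose use to identify weak limits is standard [3], and the uniqueness argument is Opial's [4]. Closest to Lemma 2.1 is the fact that reflected resolvents of cocoercive operators are averaged [5, Proposition 3.8]; see also [6] and Remark 2.3. Section 2.3 adapts the usual analysis of Mann's method (see [7] and [3, Theorem 5.15]) by splitting a midpoint step into a backward and a forward half step, as in [8].

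Later work on the IMR includes an ergodic theorem [9], a viscosity version [10], and extensions to Banach spaces [11] and hyperbolic spaces [12]. We have not examined the full proofs in [9–12], and we claim no priority for the condition $\sum t_n=\infty$.

## 2 Convergence analysis

In this section $T:H\to H$ is nonexpansive and $\mathrm{Fix}(T)\ne\emptyset$. We take $H$ to be real. In the complex case, replace the inner product by its real part, which changes neither the norm nor weak convergence. Put

$$A=I-T,\qquad m_n=\frac{x_n+x_{n+1}}{2}.$$

Both algorithms have the form

$$x_n-x_{n+1}=h_nAm_n,\qquad t_n\le h_n<2. \tag{2.1}$$

For Algorithm I, take $h_n=t_n$. Algorithm II reads $x_n-x_{n+1}=t_n\left[Am_n+\frac12(x_n-x_{n+1})\right]$, which is (2.1) with $h_n=2t_n/(2-t_n)$. The iterates are well defined, since (2.1) says that $m_n$ is the fixed point of the contraction $m\mapsto(2x_n+h_nTm)/(2+h_n)$.

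Squaring (1.1) and expanding $Tx-Ty=(x-y)-(Ax-Ay)$ gives

$$\|Ax-Ay\|^2\le2\langle Ax-Ay,\,x-y\rangle,\quad x,y\in H. \tag{2.2}$$

### 2.1 A property of Algorithms I and II

**Lemma 2.1** *Let $\{x_n\}$ be generated by Algorithm I or II. Then, for all $p\in\mathrm{Fix}(T)$ and $n\ge0$,*

$$\|x_n-p\|^2-\|x_{n+1}-p\|^2\ge h_n\|Am_n\|^2. \tag{2.3}$$

*Proof* The left side equals

$$2\langle x_n-x_{n+1},\,m_n-p\rangle=2h_n\langle Am_n,\,m_n-p\rangle.$$

Since $Ap=0$, the claim follows from (2.2) with $x=m_n$ and $y=p$. □

### 2.2 Convergence of Algorithms I and II

The following theorem contains Theorems 2.6 and 2.7 of [1].

**Theorem 2.2** *Let $H$ be a Hilbert space and let $T:H\to H$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$. If $\{t_n\}\subset(0,1)$ satisfies (C2), then the sequence $\{x_n\}$ generated by Algorithm I or II converges weakly to a fixed point of $T$.*

*Proof* By (2.3), $\|x_n-p\|$ is nonincreasing for each $p\in\mathrm{Fix}(T)$. Hence $\{x_n\}$ is bounded and the left side of (2.3) tends to $0$. Since $h_n\ge t_n$, condition (C2) gives

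$$Am_n\to0. \tag{2.4}$$

Consequently $x_n-m_n=\frac12h_nAm_n\to0$.

Let $q$ be the weak limit of a subsequence $\{x_{n_k}\}$. Then $m_{n_k}\to q$ weakly, and (2.2) and (2.4) yield

$$\|Aq\|^2=\lim_{k\to\infty}\|Am_{n_k}-Aq\|^2\le2\lim_{k\to\infty}\langle Am_{n_k}-Aq,\,m_{n_k}-q\rangle=0,$$

because the first factor converges strongly and the second converges weakly to $0$. Thus $q\in\mathrm{Fix}(T)$.

If $q'$ is the weak limit of another subsequence, then $q'\in\mathrm{Fix}(T)$ too, so

$$2\langle x_n,q-q'\rangle=\|x_n-q'\|^2-\|x_n-q\|^2+\|q\|^2-\|q'\|^2$$

converges. Taking the limit along the two subsequences gives $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, that is, $q=q'$. The bounded sequence $\{x_n\}$ therefore has exactly one weak subsequential limit, and converges weakly to it. □

**Remark 2.3** We compare this proof with two other routes.

(i) In [1], Lemma 2.1 expands two convex combinations, absorbs an implicit term and obtains two summable series. Lemma 2.2 compares consecutive steps using (C1), and Lemma 2.3 transfers the resulting estimates to $x_n-Tx_n$. Lemmas 2.4 and 2.5 are quoted, and Algorithm I needs a separate check of the parameters.

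Condition (C1) in fact follows from (C2), with $a=1/\inf_n t_n$, and Lemma 2.2 of [1] can be bypassed by combining (C2) with Lemma 2.1(ii) there. Even that shortened proof keeps the two expansions, the transfer and both quoted results. Here a single identity replaces the expansions, there is no transfer, and the inequality that proves Lemma 2.1 also does the work of the demiclosedness principle.

(ii) One can write $x_{n+1}=R_nx_n$ with $R_n=2(I+\frac{h_n}{2}A)^{-1}-I$, and deduce from [5, Proposition 3.8] that $R_n$ is averaged. One then needs a convergence theorem for averaged mappings that vary with $n$, and must verify its hypotheses. Lemma 2.1 is the only consequence of averagedness that matters here, and its direct proof needs no resolvent theory.

### 2.3 Parameters with divergent sum

Condition (C2) was used only to obtain (2.4). The next lemma gives (2.4) under a weaker assumption.

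**Lemma 2.4** *Let $\{x_n\}$ be generated by Algorithm I or II. Then*

$$\|Ax_{n+1}\|\le\|Am_n\|\le\|Ax_n\|,\quad n\ge0. \tag{2.5}$$

*Proof* For $m\in H$ and $s\in\mathbb R$ we have

$$A(m+sAm)=(1+s)Am+\left[Tm-T(m+sAm)\right],$$

and the bracket has norm at most $|s|\,\|Am\|$. Put $\lambda=h_n/2\in(0,1)$. By (2.1), $x_n=m_n+\lambda Am_n$ and $x_{n+1}=m_n-\lambda Am_n$. Taking $m=m_n$ and $s=\pm\lambda$, we get

$$\|Ax_n\|\ge(1+\lambda)\|Am_n\|-\lambda\|Am_n\|,\qquad \|Ax_{n+1}\|\le(1-\lambda)\|Am_n\|+\lambda\|Am_n\|.$$

These are the two inequalities in (2.5). □

**Theorem 2.5** *Let $H$ be a Hilbert space and let $T:H\to H$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$. Let $\{x_n\}$ be generated by Algorithm I or II with $\{t_n\}\subset(0,1)$. Then*

$$\|x_{n+1}-Tx_{n+1}\|^2\le\frac{\|x_0-p\|^2}{t_0+\cdots+t_n},\quad p\in\mathrm{Fix}(T),\ n\ge0. \tag{2.6}$$

*If $\sum_{n=0}^\infty t_n=\infty$, then $\{x_n\}$ converges weakly to a fixed point of $T$.*

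*Proof* By Lemma 2.4, $\|Am_n\|$ is nonincreasing. Summing (2.3), we obtain

$$(t_0+\cdots+t_n)\|Am_n\|^2\le\sum_{k=0}^nh_k\|Am_k\|^2\le\|x_0-p\|^2.$$

Together with (2.5), this proves (2.6). If $\sum t_n=\infty$, it also proves (2.4), and the rest of the proof of Theorem 2.2 applies unchanged. □

**Remark 2.6** The condition $\sum t_n=\infty$ cannot be weakened. Take $H=\mathbb R$, $T=0$ and $x_0=1$. Then (2.1) gives

$$x_n=\prod_{k=0}^{n-1}\left(1-\frac{2h_k}{2+h_k}\right).$$

Every factor is positive, and $2h_k/(2+h_k)\le h_k\le2t_k$ for both algorithms. If $\sum t_n<\infty$, then $\{x_n\}$ has a positive limit, whereas $\mathrm{Fix}(T)=\{0\}$.

## 3 Application to a Fredholm integral equation

As in [1, Section 3.2], consider

$$x(r)=g(r)+\int_0^1F(r,s,x(s))\,ds,\quad r\in[0,1], \tag{3.1}$$

where $g:[0,1]\to\mathbb R$ and $F:[0,1]^2\times\mathbb R\to\mathbb R$ are continuous, and $|F(r,s,u)-F(r,s,v)|\le|u-v|$ for all $r,s,u,v$. We assume that (3.1) has a solution in $L^2[0,1]$. This is not automatic, as $g=1$ and $F(r,s,u)=u$ show.

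Let $(Tx)(r)$ denote the right side of (3.1). Then $T0$ is bounded and, for $x,y\in L^2[0,1]$,

$$|(Tx)(r)-(Ty)(r)|\le\int_0^1|x(s)-y(s)|\,ds\le\|x-y\|_{L^2}.$$

Hence $T$ is a nonexpansive self-mapping of $L^2[0,1]$. By Theorem 2.5, both algorithms converge weakly to a solution of (3.1) whenever $\{t_n\}\subset(0,1)$ and $\sum t_n=\infty$. This includes $t_n=1/(n+2)$, which (C2) excludes. The error with which $x_{n+1}$ satisfies (3.1) is bounded by (2.6).
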